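# AlphaZero Search as a Tree of Corrupted Bandits: Tight Finite-Time Bounds for PUCT

Claude

*Autonomous unpublished manuscript*

## Abstract

PUCT is the selection rule in the tree search of AlphaGo Zero and its descendants. A doubly exponential lower bound is known for it, but the existing convergence theorems for Monte Carlo tree search do not cover its exploration bonus. We observe that this bonus is the confidence radius of a corruption-robust bandit, where the corruption is the reward lost by the search below a move. This yields a finite-time bound for unmodified PUCT on every finite two-player stochastic game, with an arbitrary value network. The root estimate converges at rate $n^{-1/2}$, without logarithmic factors. If the $H$ moves of the optimal line have priors $p_1,\dots,p_H$, the worst-case number of simulations for accuracy $\varepsilon$ and small failure probability $\delta$ is

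$$\varepsilon^{-2}\,\big(\Theta(\ln(1/\delta))\big)^{2^H}\prod_{i=1}^H p_i^{-2^i}.$$

We also show that exploration constants growing geometrically toward the root make the cost singly exponential.

## 1 Introduction

Monte Carlo tree search (MCTS) [10] plans by running a bandit algorithm at every node of a game tree and averaging the outcomes of simulated plays. Its best-known form is the PUCT rule of AlphaGo Zero and AlphaZero [17, 18]. After $t$ selections at a node, PUCT gives a move with prior $P$ and visit count $N$ the bonus $cP\sqrt t/(1+N)$.

Convergence rates have been proved for other bonuses. Shah, Xie and Xu [16] obtain the rate $n^{-1/2}$ for a bonus of order $t^{1/4}/\sqrt N$ with parameters chosen level by level. The bonuses in their family decay no faster than $1/\sqrt N$, which excludes PUCT. For PUCT itself, Orseau and Munos [13] prove a lower bound of $\exp_2\exp_2(D-O(\log D))$ at depth $D$, where $\exp_2x=2^x$. To our knowledge, no finite-time upper bound is known beyond a single node. The difficulty is that the returns of a move drift while its subtree learns, and the PUCT bonus can be much smaller than this drift.

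Our starting point is the Robust Zooming algorithm of Kang, Hsieh and Lee [9]. It adds $C/N$ to the confidence radius, and thereby tolerates an adversary who sees each action and changes the rewards by at most $C$ in total. The PUCT bonus is this term with $C=cP\sqrt t$. We therefore treat the subtree below a move as such an adversary, and track its budget up the tree.

**Table 1.** Simulations needed to bring the root estimate up to within $\varepsilon$ of the value in a one-player game of depth $D$. Here $\Gamma=\prod_ip_i^{-2^i}$, $p=\min_ip_i$, and $\delta$ is small. Constants depend on $c$ and the branching factor.

| Setting | Source | Lower bound | Upper bound |
|---|---|---|---|
| Deterministic, binary, uniform priors | [13] | $\exp_2\exp_2(D-O(\log D))$ | none |
| Same, $\varepsilon=1/8$ | Theorem 5.4 | $\exp_2\exp_2(D-O(1))$ | $\exp_2\exp_2(D+O(1))$ |
| Stochastic | Theorems 5.1, 5.3 | $\Omega(\ln\frac1\delta)^{2^D}\Gamma/\varepsilon^2$ | $O(\ln\frac1\delta)^{2^D}\Gamma/\varepsilon^2$ |
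| Stochastic, geometric constants | Theorem 4.2 | | $O((16/p)^D\ln\frac1\delta)/\varepsilon^2$ |

Our contributions are as follows. (1) We prove a recursion for the corruption budget of every node. When the exploration constants are matched to these budgets, the cost of search is singly exponential. (2) When one constant is used throughout, the budget is squared at each of a player's own moves. This gives the rate $n^{-1/2}$ and stretched-exponential concentration. (3) We prove matching lower bounds, and identify the limit law of the estimate.

## 2 Related Work

**Monte Carlo Tree Search.** Coquelin and Munos [5] showed that UCT [10] can need a tower of exponentials on a chain with decoy rewards. They proposed depth-dependent constants as a remedy, and Theorem 4.2 is the analogue for PUCT. Shah, Xie and Xu [16] identified a gap in the original analysis of UCT and developed a theory based on polynomial tail bounds. It was extended to continuous actions [12] and stochastic transitions [6]. An earlier consistency result for polynomial bonuses appears in [4].

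**The PUCT Rule.** The rule descends from Rosin's bandit with a predictor [15], which uses a different formula. Grill et al. [7] showed that its visit counts track the solution of a regularized policy optimization problem defined by the action-value estimates. Our lower bounds refine the chain constructions of [5, 13].

**Robust Bandits and Model Selection.** The term $C/N$ used in [9] goes back to Lykouris, Mirrokni and Paes Leme [11]. For a single bandit, Simchi-Levi, Zheng and Zhu [19] obtained light regret tails with a bonus of order $\sqrt T/N$, up to logarithms. They have also pointed out its resemblance to AlphaGo's rule. Indices built from a sub-learner's regret bound appear in model selection [1, 2], where an unknown regret constant is also known to be squared [14].

## 3 Preliminaries

A game is a finite rooted tree $\mathcal T$ of depth $D$, with at most $K\ge2$ children per node. Each node is a *max*, *min*, *chance* or *terminal* node. A terminal node produces i.i.d. payoffs in $[0,1]$, and a chance node produces i.i.d. children.

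The value $V(v)$ of a terminal node is its mean payoff. At the other three types it is the maximum, minimum or mean of the children's values. We write $V$ for the root value. For a child $a$ of $v$, let $\Delta(a)=|V(v)-V(a)|$. Each max or min node $v$ has a prior distribution $P$ on its children and an exploration constant $c_v>0$.

**Algorithm 1: one PUCT simulation.** Let $N(a)$ count the earlier simulations that reached $a$, and let $Q(a)$ be their mean return. Start with $v$ at the root and repeat:

1. If $v$ is terminal, stop and return a fresh payoff.
2. If $v$ is nonterminal and has not been reached before, stop and return an *evaluation* in $[0,1]$.
3. Otherwise, if $v$ is a chance node, move to a freshly drawn child.
4. Otherwise, put $t=\sum_aN(a)$, summed over the children of $v$. At a max node, move to a child maximizing
$$I(a)=Q(a)+\frac{c_vP(a)\sqrt t}{1+N(a)}.$$
At a min node, use $1-Q(a)$ in place of $Q(a)$.

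When $N(a)=0$, $Q(a)$ is a *first-play value* in $[0,1]$. In our upper bounds the evaluations, first-play values and tie-breaking are arbitrary. The estimate $\hat V_n$ is the mean return of the first $n$ simulations.

Fix an optimal child $v^*$ of each max node $v$, and assume $p_v:=P(v^*)>0$. The *strategy tree* $\mathcal S$ consists of the nodes reachable when the maximizer always moves to $v^*$. We use five parameters of $\mathcal S$:

- $H$ is the largest number of max nodes on a path.
- $s$ is the largest number of consecutive min or chance nodes on a path. Without chance nodes, $s=0$ in one-player games and $s\le1$ in alternating games.
- $M$ is the number of *random nodes*, meaning chance nodes and terminals with non-constant payoff.
- $p$ is the smallest $p_v$, or $1$ if $H=0$.
- $\Gamma$ is the maximum over paths of $\prod_ip_{v_i}^{-2^i}$, where $v_1,v_2,\dots$ are the max nodes of the path, listed from the root.

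We state bounds on $V-\hat V_n$. Replacing each return $G$ by $1-G$ exchanges the players and gives *mirrored* bounds on $\hat V_n-V$. Primes denote the mirrored quantities. Two-sided statements assume positive priors on the chosen optimal moves of both players.

## 4 Warm-up: Tree Search with Known Budgets

Define the *deficit* of a node after $m$ visits as

$$L_v(m)=mV(v)-(\text{sum of the first } m \text{ returns at } v).$$

If $L_v(m)\le B\sqrt m$, the parent of $v$ sees an arm of value $V(v)$ from which an adversary has removed at most $B\sqrt m$. For a confidence parameter $\Lambda\ge1$, define budgets on $\mathcal S$ by

$$
B(v)=\begin{cases}
\sqrt\Lambda & v\text{ terminal},\\[2pt]
3\big(1+\sum_aB(a)^2\big)^{1/2} & v\text{ min or chance},\\[2pt]
\sqrt{K+1}+c_v+\dfrac{2B(v^*)^2}{c_vp_v} & v\text{ max}.
\end{cases}\tag{1}
$$

Let $B$ be the budget of the root. In the last line, $c_v$ is the price of exploring. The fraction is the price of a radius that may be too small for the child's budget.

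**Theorem 4.1.** *For every $n\ge1$ and $\Lambda\ge1$, there is an event of probability at least $1-32\cdot3^HM\ln(eB)\,e^{-\Lambda}$ on which*

$$V-\hat V_n\le B/\sqrt n.$$

*If the root is a max node and the mirrored event also holds, the root's children satisfy $\sum_aN(a)\Delta(a)\le(B+B')\sqrt n$.*

*Proof sketch.* After $k$ visits, the index of the optimal child is at least about $V(v)-B(v^*)/\sqrt k+c_vp_v\sqrt t/k$. Unlike in the known-budget analysis of [9], this need not exceed $V(v)$. However, completing the square bounds the shortfall by $B(v^*)^2/(4c_vp_v\sqrt t)$ for every $k$. The selected child has at least this index, and summing over $t$ gives (1). Appendix A.1 gives the full proof.

The second statement bounds the average gap of the visit distribution, which is AlphaZero's training target. It also covers the most visited move, since that move has at least $(n-1)/K$ visits.

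When the budgets are known, we can balance the last two terms of (1).

**Theorem 4.2.** *Suppose that nonterminal nodes of equal depth have the same type, that $h$ layers are max layers, and that $p$ is known. Put $\beta_D=\sqrt{(K+1)\Lambda}$. If layer $j$ is a max layer, put $\beta_j=4\beta_{j+1}/\sqrt p$ and use $c_v=\beta_{j+1}/\sqrt p$ there. Otherwise put $\beta_j=3\sqrt{K+1}\,\beta_{j+1}$. For a suitable $\Lambda=O(\ln(1/\delta)+D\ln K+\ln\ln(3/p))$ and every $n$, with probability at least $1-\delta$,*

$$V-\hat V_n\le\sqrt{\frac{(K+1)\,\Lambda\,(16/p)^h\,(9K+9)^{D-h}}{n}}.$$

Exponential dependence on depth is unavoidable. A complete one-player tree with uniform priors and zero evaluations is a bandit with $K^D$ arms. For $n\ge K^D$, every selection rule therefore has worst-case expected deficit $\Omega(\sqrt{K^Dn})$ [3].

## 5 Tree Search with Unknown Budgets

We now take $c_v=c$ at every node, as in AlphaGo Zero. An adversary whose budget exceeds a learner's exploration can hide the best arm [9, Theorem 4.3]. In a tree, this can happen at every level.

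### 5.1 Upper Bounds

**Theorem 5.1.** *Let $\delta\in(0,1)$ and*

$$A=\Big(\sqrt{K+1}+c+\frac2c\Big)^2(9K+9)^{2s},\qquad \Lambda=2\ln\frac{32\cdot6^H\,|\mathcal T|\,\ln(eA/p^2)}{\delta}.$$

*For every $n$, with probability at least $1-\delta$,*

$$V-\hat V_n\le\sqrt{(A\Lambda)^{2^H}\,\Gamma/n}.$$

*If $M=0$, the bound holds surely with $\Lambda=1$.*

Only the maximizer's own moves count toward $H$, and only the priors of one optimal strategy matter. Deep priors matter most. For example, three successive moves of prior $0.1$ give $\Gamma=10^{14}$.

**Corollary 5.2.** *Fix the game, the priors and $c$, and put $\bar H=\max\{H,H'\}$. There is a constant $C$ such that for all $n\ge1$ and $\varepsilon>0$,*

$$\mathbb P(|\hat V_n-V|>\varepsilon)\le C\exp\!\big(-(\varepsilon^2n)^{2^{-\bar H}}/C\big),\qquad \mathbb E|\hat V_n-V|\le C/\sqrt n.$$

### 5.2 Lower Bounds

In both lower bounds, all evaluations equal $0$.

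**Theorem 5.3.** *For every $c>0$ there are $\kappa,\delta_0>0$ with the following property. Given $H\ge1$, $p_1,\dots,p_H\in(0,1/2]$ and $\varepsilon\in(0,1/8]$, there is a one-player binary game with $2H+1$ nodes whose optimal moves have these priors. For each $\delta\le\delta_0$, there is an*

$$n\ge\varepsilon^{-2}\big(\kappa\ln(1/\delta)\big)^{2^H}\prod_{i=1}^Hp_i^{-2^i}$$

*at which, with probability at least $\delta$, $V-\hat V_n>\varepsilon$ and the most visited root move has gap greater than $\varepsilon$.*

When $\ln(1/\delta)\ge H+\ln\ln(3/p)$, this matches Theorem 5.1 up to the constant multiplying $\ln(1/\delta)$. Thus the exponents of $\varepsilon$, of $\ln(1/\delta)$ and of every prior are optimal.

**Theorem 5.4.** *Fix $c>0$ and deterministic rules for ties and first-play values. Consider deterministic binary games of depth at most $D$ with uniform priors. In the worst case, the least $n_0$ such that $|\hat V_n-V|\le1/8$ for all $n\ge n_0$ is $\exp_2\exp_2(D\pm O(1))$. The constant depends only on $c$.*

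### 5.3 Limit Law

On a fixed game with a unique optimal line, the doubly exponential constant describes a transient phase.

**Theorem 5.5.** *Suppose there are no chance nodes, all priors are positive, and each node on the optimal line has a unique optimal child, with prior $p_v$. Let $\sigma^2$ be the payoff variance at the end of that line. Then $\sqrt n(\hat V_n-V)$ converges in distribution to a normal law with variance $\sigma^2$ and mean*

$$c\sum_{v\text{ min}}(1-p_v)-c\sum_{v\text{ max}}(1-p_v),$$

*where both sums run along the optimal line.*

## 6 Conclusion

Reading the PUCT bonus as a defence against corruption gives its convergence rate and its worst-case dependence on depth, priors and confidence. It also locates the source of the double exponential: one exploration constant faces budgets that grow toward the root.

**Limitations:** The constants $A$ and $\kappa$ do not match. The bounds are worst-case over evaluations, so they do not measure the benefit of an accurate value network. Transpositions, parallel simulations and adaptive rescaling of values are not covered. Our comparison with earlier work reflects the tree-search literature known to us, which runs through 2025.

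## A Appendix

### A.1 Analysis of Theorem 4.1

Fix $n$ and $\Lambda$. At a max node, the AM–GM inequality gives $B(v)\ge B(v^*)$. Budgets are therefore nondecreasing toward the root, and

$$1\le\sqrt\Lambda\le B(v)\le B\qquad(v\in\mathcal S).$$

A bound of order $\sqrt m$ for all $m\le n$ would cost an iterated logarithm. We avoid it by using

$$\psi_\eta(m)=n^\eta m^{1/2-\eta},\qquad 0\le\eta\le1/16.$$

For $0\le m\le n$, this is nondecreasing in $m$ and in $\eta$, and is at least $\sqrt m$. Also, $\psi_\eta(n)=\sqrt n$.

Let $h(v)$ be the largest number of max nodes on a downward path in $\mathcal S$ from $v$, counting $v$ itself. Put

$$\eta_0=\frac{3^{-H}}{16\ln(eB)},\qquad \eta(v)=3^{h(v)}\eta_0\le\frac1{16\ln(eB)}.$$

Call $v$ *within budget* if $L_v(m)\le B(v)\psi_{\eta(v)}(m)$ for every visit count $m$ that $v$ attains in the first $n$ simulations.

#### A.1.1 Useful Lemmas

Draw in advance the i.i.d. outcomes of each random node $v$, to be consumed in order. Let $X_{v,i}\in[0,1]$ be its $i$-th payoff, or the value of its $i$-th drawn child. Put $Z_v(m)=\sum_{i\le m}(V(v)-X_{v,i})$.

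We use Hoeffding's maximal inequality [8]. If $Z(m)$ are the partial sums of independent centered variables, each with range of length at most $1$, then $\mathbb P(\max_{m\le k}Z(m)\ge x)\le e^{-2x^2/k}$.

**Definition A.1.** The process is *clean* if $Z_v(m)\le\sqrt\Lambda\,\psi_{\eta_0}(m)$ for all random nodes $v\in\mathcal S$ and all $m\le n$.

**Lemma A.2.** *The process is clean with probability at least $1-2Me^{-\Lambda}/\eta_0$.*

*Proof.* Fix $v$ and an integer $j\ge0$. For $n2^{-j-1}<m\le n2^{-j}$, we have $\psi_{\eta_0}(m)^2\ge n2^{-j-1}4^{j\eta_0}$. A violation in this range thus has probability at most

$$\exp(-\Lambda4^{j\eta_0})\le e^{-\Lambda-j\eta_0}.$$

The sum over $j$ is at most $2e^{-\Lambda}/\eta_0$. Now sum over $v$. ∎

**Lemma A.3.** *In a clean process, a min or chance node $v\in\mathcal S$ is within budget if all its children are.*

*Proof.* Put $\eta=\eta(v)$, and let $v$ have $k$ children. After $m\ge1$ visits to $v$, their counts $n_a$ sum to $m-1$. The evaluation contributes at most $1$ to the deficit, so

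$$L_v(m)\le1+\sum_aL_a(n_a)+\sum_an_a\big(V(v)-V(a)\big).$$

Treat the term $1\le\psi_\eta(1)$ as an extra child with budget $1$ and count $1$. By Cauchy–Schwarz and the concavity of $x^{1-2\eta}$,

$$1+\sum_aL_a(n_a)\le\Big(1+\sum_aB(a)^2\Big)^{1/2}(k+1)^\eta\,\psi_\eta(m)\le\tfrac23B(v)\psi_\eta(m).\tag{2}$$

The last step uses $k+1\le B^2$ and $B^{2\eta}\le e^{1/8}<2$.

The remaining sum is nonpositive at a min node. At a chance node it equals $Z_v(m-1)\le\sqrt\Lambda\,\psi_\eta(m)\le\frac13B(v)\psi_\eta(m)$. ∎

**Lemma A.4.** *A max node $v\in\mathcal S$ is within budget if $v^*$ is.*

*Proof.* Write $B_*=B(v^*)$, $\gamma=c_vp_v$ and $\eta=\eta(v^*)$. Then $\eta(v)=3\eta$, so $\eta\le1/(48\ln(eB))$. Number the selections at $v$ by $t=0,1,\dots$.

*Step 1: the index of $v^*$.* Consider selection $t\ge1$, and let $k=N(v^*)$ at that time. We claim that

$$V(v)-Q(v^*)\le\tfrac32B_*\,n^\eta(k+1)^{-1/2-\eta}.$$

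For $k\ge1$, this follows from the budget of $v^*$ and $2^{1/2+\eta}\le3/2$. For $k=0$, the right side exceeds $1$.

Put $w=\sqrt{t/(k+1)}$ and $b=\frac32B_*(n/t)^\eta$. Including the bonus gives

$$\sqrt t\,\big(V(v)-I(v^*)\big)\le bw^{1+2\eta}-\gamma w^2.$$

Suppose the right side is positive. Since $\frac32B_*/\gamma\le B(v)\le B$, we have

$$w^{1-2\eta}<b/\gamma\le R:=B(n/t)^\eta.$$

As $R\ge1$ and $4/(1-2\eta)\le5$, this implies $w^{4\eta}\le R^{5\eta}$. The inequality $xw-\gamma w^2\le x^2/(4\gamma)$, with $x=bw^{2\eta}$, now gives

$$bw^{1+2\eta}-\gamma w^2\le\frac{9B_*^2}{16\gamma}\,B^{5\eta}\Big(\frac nt\Big)^{2\eta+5\eta^2}\le\frac{3B_*^2}{4\gamma}\Big(\frac nt\Big)^{3\eta}.$$

Here we used $B^{5\eta}\le e^{5/48}\le4/3$ and $5\eta\le1$. In every case, therefore,

$$I(v^*)\ge V(v)-g(t),\qquad g(t):=\frac{3B_*^2}{4\gamma}\,n^{3\eta}t^{-1/2-3\eta}.\tag{3}$$

*Step 2: the returns of any child.* After $m$ visits to $v$, let child $a$ have $n_a\ge1$ visits and total return $S_a$. If $n_a=1$, then $n_aV(v)-S_a\le1$.

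Otherwise, let $t_a\ge1$ be its last selection, and let $Q_a$ be the mean of its first $n_a-1$ returns. The selection rule and (3) give

$$Q_a+c_vP(a)\sqrt{t_a}/n_a\ge V(v)-g(t_a).$$

Since $S_a\ge(n_a-1)Q_a$ and $V(v)\le1$,

$$n_aV(v)-S_a\le1+c_vP(a)\sqrt m+(n_a-1)g(t_a).$$

*Step 3: summation.* The terms equal to $1$, including one for the evaluation of $v$, total at most $\min\{m,K+1\}\le\sqrt{(K+1)m}$. The prior terms total at most $c_v\sqrt m$.

Every selection of $a$ after its first occurs at a step in $[1,t_a]$, and $g$ is decreasing. Hence

$$\sum_{a:\,n_a\ge2}(n_a-1)g(t_a)\le\sum_{t=1}^mg(t)\le\frac{3B_*^2}{4\gamma}\cdot\frac{\psi_{3\eta}(m)}{1/2-3\eta}\le\frac{2B_*^2}{\gamma}\psi_{3\eta}(m).$$

Adding the three contributions gives $L_v(m)\le B(v)\psi_{3\eta}(m)$. ∎

#### A.1.2 Proof of Theorem 4.1

In a clean process, all terminals of $\mathcal S$ are within budget. By Lemmas A.3 and A.4, so is the root. Taking $m=n$ gives $n(V-\hat V_n)\le B\sqrt n$, and Lemma A.2 gives the probability.

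If the root is a max node with evaluation $G$, then

$$\sum_aN(a)\Delta(a)=L_{\rm root}(n)+(G-V)-\sum_aL_a(N(a)).$$

The mirrored deficits are $-L_a$, and the mirrored root is a min node. So the mirror of (2) bounds the last two terms together by $B'\sqrt n$. ∎

**Remark A.5.** Suppose the coefficient at $v$ varies over time within $[c_v,\bar c_v]$, as with the slowly increasing coefficient of [18]. Step 1 uses only the lower bound, and Step 2 only the upper bound. Theorem 4.1 therefore holds with the additive $c_v$ in (1) replaced by $\bar c_v$.

### A.2 Analysis of Theorem 4.2

We show by upward induction that $B(v)\le\beta_j$ at depth $j$. This is immediate at terminal, min and chance nodes. At a max node, $\sqrt{K+1}\le\beta_{j+1}$ gives

$$B(v)\le\beta_{j+1}\big(1+1/\sqrt p+2/\sqrt p\big)\le\beta_j.$$

Thus $B\le\beta_0$, which is the claimed bound. Finally, $M\le K^{D+1}$ and $\ln(eB)=O(\ln\Lambda+D\ln(K/p))$. A value of $\Lambda$ of the stated order therefore makes the failure probability in Theorem 4.1 at most $\delta$. ∎

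### A.3 Analysis of Theorem 5.1

**Lemma A.6.** *If $c_v=c$ everywhere, then $B^2\le(A\Lambda)^{2^H}\Gamma$ for every $\Lambda\ge1$.*

*Proof.* Put $A_1=\sqrt{K+1}+c+2/c$ and $A_2=3\sqrt{K+1}$, so that $A=(A_1A_2^{2s})^2$. Budgets are at least $1$. Hence $B(v)\le A_1B(v^*)^2/p_v$ at max nodes, and $B(v)\le A_2\max_aB(a)$ at min and chance nodes.

Descend in $\mathcal S$, always choosing a child of largest budget. Let $v_1,\dots,v_h$ be the max nodes met, and let $v_{h+1}$ be the terminal. Then

$$B\le A_2^sB(v_1),\qquad B(v_i)\le A_1A_2^{2s}B(v_{i+1})^2/p_{v_i}.$$

Iterating gives $B\le(A_1A_2^{2s}\sqrt\Lambda)^{2^h}\prod_ip_{v_i}^{-2^{i-1}}$. Square this and use $h\le H$. ∎

*Proof of Theorem 5.1.* Since $\Gamma\le p^{-2^{H+1}}$, Lemma A.6 gives

$$\ln(eB)\le2^H\ln(eA\Lambda/p^2)\le2^H\Lambda\ln(eA/p^2).$$

Using $\Lambda e^{-\Lambda}\le e^{-\Lambda/2}$, the failure probability in Theorem 4.1 is at most

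$$32\cdot6^HM\ln(eA/p^2)\,e^{-\Lambda/2}.\tag{4}$$

This is at most $\delta$ for the stated $\Lambda$, and it is zero if $M=0$. ∎

*Proof of Corollary 5.2.* Lemma A.6, (4) and their mirrors give constants $C_1,C_2$ such that, for all $\Lambda\ge1$,

$$\mathbb P\big(n|\hat V_n-V|^2>C_1\Lambda^{2^{\bar H}}\big)\le C_2e^{-\Lambda/2}.$$

Take $\Lambda=(\varepsilon^2n/C_1)^{2^{-\bar H}}$ if this is at least $1$. Otherwise the tail bound is trivial for large $C$. Integrating over $\varepsilon$ bounds the expectation. ∎

### A.4 Analysis of Theorem 5.5

Lemmas A.3 and A.4 are pathwise, so they apply to any subtree, with time measured by visits to its root. Take $\Lambda=3\ln n$ in (4) and its mirror. By Borel–Cantelli, almost surely $Q(a)\to V(a)$ at every node visited infinitely often. We work on this event.

Let $v$ be a max node on the optimal line that is visited infinitely often. By pigeonhole, at infinitely many steps $t$ the selected child has count at least $t/K-1$. Its index is then at most $1+cK/\sqrt t$. A child with bounded count would have index tending to infinity. Hence all children are visited infinitely often.

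Let $a\ne v^*$. Whenever $a$ is selected, $I(a)\ge I(v^*)\ge V(v)-o(1)$. It follows that

$$N(a)\le(1+o(1))\,cP(a)\sqrt t/\Delta(a).$$

Thus $N(v^*)=t-O(\sqrt t)$ and $I(v^*)\to V(v)$. The most recent selection of $v^*$ took place at step $t-O(\sqrt t)$, and $I(a)\le I(v^*)$ at that step. This gives the matching lower bound on $N(a)$.

The visits to $a$ therefore contribute $N(a)(\Delta(a)+o(1))=(cP(a)+o(1))\sqrt t$ to the deficit of $v$. Summing over $a\ne v^*$,

$$L_v(m)=L_{v^*}\big(m-O(\sqrt m)\big)+\big(c(1-p_v)+o(1)\big)\sqrt m.$$

At a min node the last term changes sign. Iterate this identity along the optimal line. Its terminal is visited $n-O(\sqrt n)$ times. By Anscombe's central limit theorem for random indices, the terminal's deficit divided by $\sqrt n$ converges to $\mathcal N(0,\sigma^2)$. Since $\hat V_n-V=-L_{\rm root}(n)/n$, the result follows. ∎

### A.5 Discussion on Lower Bounds

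#### A.5.1 A Chain with Decoys

Let $\bar c=\max\{c,1\}$ and $\varepsilon\le1/8$. Define

$$z_j=\tfrac12-2\varepsilon-2\varepsilon2^{-j}\in[0,\tfrac12),\qquad 0\le j\le H.$$

Start from a node $u_0$ of value $1/2$. For $j\ge1$, let $u_j$ be a max node with two children. One is $u_{j-1}$, with prior $q_j=p_{H+1-j}\le1/2$. The other is a terminal *decoy* with constant payoff $z_j$. The root is $u_H$, and $V=1/2$.

Choose an integer $k_0$ satisfying

$$\varepsilon^2k_0\ge16\bar c^2,\qquad k_0\ge c^{-2}.\tag{5}$$

Put $\rho=\varepsilon k_0/2$, and define

$$k_j=\Big\lceil\Big(\frac{\varepsilon2^{-j}k_{j-1}}{\bar c\,q_j}\Big)^2\Big\rceil,\qquad y_j=\frac{\varepsilon^2k_j}{\bar c^2\,4^{j+2}}.$$

Then $y_0\ge1$ and $y_j\ge y_{j-1}^2/q_j^2$. Consequently,

$$k_j\ge4k_{j-1},\qquad k_H\ge\varepsilon^{-2}\,y_0^{2^H}\prod_{i=1}^Hp_i^{-2^i}.\tag{6}$$

**Lemma A.7.** *Suppose the first $k$ returns at $u_0$ sum to at most $kz_0+\rho$ for every attained $k\le k_0$. Then at $n=k_H$, $V-\hat V_n>\varepsilon$ and the most visited root move is the decoy.*

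*Proof.* We prove by induction that the first $k$ returns at $u_j$ sum to at most $kz_j+\rho$ for all attained $k\le k_j$.

Consider a selection $t\le k_j-2$ at $u_j$ at which $N(u_{j-1})=k_{j-1}$. By (6), $\rho/k_{j-1}\le\varepsilon2^{-j}$. By the definition of $k_j$, the bonus of $u_{j-1}$ is less than $\varepsilon2^{-j}$. Hence

$$I(u_{j-1})<z_{j-1}+2\varepsilon2^{-j}=z_j.$$

A visited decoy has index at least $z_j$. An unvisited decoy has index at least $c\sqrt t/2\ge c\sqrt{k_0}/2\ge1/2$. In both cases the decoy is selected.

Thus $u_{j-1}$ receives at most $k_{j-1}$ of the first $k_j$ visits to $u_j$. Every other return among these visits is $0$ or $z_j$, which completes the induction.

At $n=k_H$ we get $\hat V_n\le z_H+\varepsilon/2<V-\varepsilon$. The optimal root move has at most $n/4$ visits. So the decoy, whose gap exceeds $2\varepsilon$, is the most visited. ∎

#### A.5.2 Proof of Theorem 5.3

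Let $u_0$ be a terminal with Bernoulli$(1/2)$ payoffs, and take

$$k_0=\Big\lfloor\frac{\ln(1/(4\delta))}{128\varepsilon^2}\Big\rfloor.$$

For a small enough $\delta_0=\delta_0(c)$, we have $\varepsilon^2k_0\ge\ln(1/\delta)/256$, and (5) holds.

Let $E$ be the event that, for all $k\le k_0$, the first $k$ pre-drawn payoffs sum to at most $kz_0+\rho$. Let $\mathbb P_0$ be the law under which these $k_0$ payoffs are Bernoulli$(z_0)$. The maximal inequality gives

$$\mathbb P_0(E)\ge1-e^{-\varepsilon^2k_0/2}\ge1/2.$$

The Kullback–Leibler divergence of Bernoulli$(z_0)$ from Bernoulli$(1/2)$ is at most their $\chi^2$-divergence, which is $64\varepsilon^2$. By data processing,

$$\mathbb P_0(E)\ln\frac1{\mathbb P(E)}-\ln2\le64\varepsilon^2k_0.$$

Hence $\mathbb P(E)\ge\frac14e^{-128\varepsilon^2k_0}\ge\delta$. Lemma A.7 and (6) give the theorem with $\kappa=1/(4096\bar c^2)$. ∎

#### A.5.3 Proof of Theorem 5.4

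For the upper bound, $M=0$, so we take $\Lambda=1$. All priors are at least $1/2$. Every nonterminal node of $\mathcal S$ thus satisfies $B(v)\le A_3\max_aB(a)^2$, where $a$ ranges over its children in $\mathcal S$ and $A_3=\max\{2A_1,A_2\}$. The same holds in the mirror, so $B,B'\le A_3^{2^D}$. Theorem 4.1 gives error at most $1/8$ for all $n\ge64A_3^{2^{D+1}}$.

For the lower bound, take $\varepsilon=1/8$ and all $p_i=1/2$. Let $k_0$ be the least integer satisfying (5), and let $d_0$ be the least integer with $2^{d_0}>k_0$. Both depend only on $c$. Set $H=D-d_0$, and make $u_0$ the root of a complete binary one-player tree of depth $d_0$.

First give all terminals below $u_0$ payoff $0$, and run the search. Some such terminal is not reached during the first $k_0$ visits to $u_0$. Change its payoff to $1/2$. Now $V(u_0)=1/2$, while the first $k_0$ returns at $u_0$ are still $0$.

By Lemma A.7 and (6), the error exceeds $1/8$ at

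$$n=k_H\ge2^{2^{H+1}-2}\ge\exp_2\exp_2(D-d_0).\qquad∎$$
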